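\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\mG{\mathcal{G}}
\def\mC{\mathcal{C}}
\def\tm{\widetilde{m}}
\def\tv{\widetilde{v}}
\def\td{\tilde{d}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Convergence of Compressed LANS: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed LANS (CLAN) is a distributed optimizer that combines gradient compression with momentum, coordinate-wise adaptivity and block-wise normalization. Zhong, Xie, Zheng and Lin gave an error bound for CLAN on non-convex problems with a general gradient estimator. Their proof estimates, coordinate by coordinate, the probability that the update has the wrong sign. In this paper, we prove the same bound in less than a page and without auxiliary lemmas. We subtract a plain stochastic gradient step from the update and control what remains with H\"older's inequality. The proof needs only a weaker form of smoothness, and it reduces the coefficient of the estimation error by a factor of $1+\beta_1^2/(1-\beta_1)$. The $\mathcal{O}(1/\sqrt{T})$ rates for full precision, unbiased compression and error feedback follow from one further estimate.
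\end{abstract}

\section{Introduction}

In data-parallel training, workers exchange gradients at every iteration, and compression is a common way to make this exchange cheaper. Models such as BERT, however, are trained with adaptive methods, whose updates are nonlinear functions of the gradients. The effect of compression errors on such methods is harder to analyze than their effect on stochastic gradient descent (SGD).

Zhong et al.\ (2021) studied this problem for the LANS optimizer \cite{lans} and called the compressed method CLAN \cite{clan}. Their main theorem bounds the expected squared gradient norm in terms of three properties of the gradient estimator: its magnitude, its mean error and its bias. All of their convergence rates are instances of this theorem.

However, the proof takes several pages. It treats the two terms of the update separately, divides the coordinates according to whether their signs agree with the true gradient, and bounds two families of sign-error probabilities by Markov's inequality. It also relies on a lemma that unrolls a recursion with time-dependent coefficients for the momentum error.

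This leads to a question: \emph{which properties of the update does the bound actually use?} We show that one property is enough. The update is a fixed multiple of the gradient estimator plus two bounded vectors, each having a nonnegative inner product with an estimate of the gradient. The first part is an SGD step. Each of the other two can oppose the gradient only in proportion to the error of its estimate.

This paper makes three contributions:
\begin{enumerate}
\item We give a short, self-contained proof of \cite[Theorem~1]{clan}. It involves no sign-error events, no tail inequality and no error recursion.
\item The same argument gives a slightly stronger theorem. It covers non-separable objectives, and the coefficient of the estimation error is smaller, by a factor of $9.1$ at $\beta_1=0.9$. The other coefficients are unchanged.
\item We derive the three convergence rates of \cite{clan} from a single bound on the error of two-way compression.
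\end{enumerate}

\section{Related Work}

\subsection{Adaptive Gradient Methods}
You et al.\ (2020) introduced LAMB and analyzed it for $\beta_1=0$ \cite{lamb}. LANS adds a Nesterov-type term to the LAMB update \cite{lans}. The analysis of CLAN \cite{clan} adopts assumptions similar to those of LAMB, allows $\beta_1>0$, and uses the sign-probability technique of Bernstein et al.\ (2018) \cite{signsgd}. It is the closest work to ours, and we know of no other proof of its theorem. We keep one of its observations, the elementary upper and lower bounds on the preconditioned gradient, which we rederive in \eqref{eq:c}. D\'efossez et al.\ (2022) gave a simple analysis of Adam in which each past gradient is compared with the present one according to its age \cite{defossez}. Peng et al.\ (2025) analyzed Adam as a sign-like method \cite{peng}. Neither result covers the CLAN update.

\subsection{Normalized Methods with Momentum}
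Cutkosky and Mehta (2020) bounded the progress of a normalized step deterministically in terms of the momentum error, and used the bounded step length to control the drift of the gradient \cite{cutkosky}. Their scheme has been extended to sign updates \cite{sun} and to general norms \cite{kovalev}. We borrow both ideas. Writing the gradient as an estimate plus an error inside an inner product is also standard; see \cite{wang} for a recent example. Balles et al.\ (2020) showed that $\ell_\infty$-smoothness can replace coordinate-wise conditions for sign methods \cite{balles}, and we follow them.

The steps in \cite{cutkosky,sun,kovalev} maximize a linear function over a fixed norm ball, which the CLAN step does not. What we add is the subtraction of an SGD step \emph{before} the inner product is split. This produces a term that is linear in the estimator, so no conversion from the norm of the estimator to the norm of the gradient is needed, and the constants of \cite{clan} are met directly.

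\subsection{Gradient Compression}
Error feedback makes SGD converge with biased compressors \cite{stich,karimireddy}. Zheng et al.\ (2019) extended it to compression on both the workers and the server \cite{zheng}. These works show that the residuals stay bounded when the gradients do. Our corollaries use the same argument.

\section{Adaptive Gradient Methods with Gradient Compression}

We minimize a differentiable function $F:\R^d\to\R$. The Euclidean norm is written $\|\cdot\|$. Squares, roots and quotients of vectors are taken coordinate-wise.

\subsection{Error Feedback}
At iteration $t$, worker $i\in[n]$ computes a stochastic gradient $g_{t,i}$ at $x_t$ from $s$ samples. Let $\bar g_t=\frac1n\sum_i g_{t,i}$. Given a compressor $\mC$, a node can transmit its input $y_t$ in one of three ways:
\begin{itemize}
\item \emph{full precision}: it sends $y_t$;
\item \emph{direct compression}: it sends $\mC(y_t)$;
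\item \emph{error feedback}: it sends $\mC(y_t+e_t)$ and stores $e_{t+1}=y_t+e_t-\mC(y_t+e_t)$, where $e_1=0$.
\end{itemize}
Each worker transmits $g_{t,i}$ to the server. The server averages the messages and transmits the average in the same way. We write $p_t$ for the vector that the workers receive. The three options are Algorithms~1, 3 and~4 of \cite{clan}.

\subsection{Compressed LANS}
Partition the coordinates into blocks $\mG_1,\dots,\mG_B$. For a scaling function $\phi$, define the block-wise normalization $N_t:\R^d\to\R^d$ by
\[
N_t(a)_{\mG_b}=\phi(\|x_{t,\mG_b}\|)\,\frac{a_{\mG_b}}{\|a_{\mG_b}\|},
\]
where a zero block is mapped to zero. Algorithm~\ref{alg:clan} states CLAN in the setting of \cite[Theorem~1]{clan}, that is, with a constant learning rate and no weight decay.

\begin{algorithm}[ht]
\caption{CLAN \cite{clan} with a general gradient estimator}\label{alg:clan}
\begin{algorithmic}[1]
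\State \textbf{Input:} $x_1\in\R^d$; $\eta,\epsilon>0$; $\beta_1,\beta_2\in(0,1)$; $\phi$. Set $m_0=v_0=0$.
\For{$t=1,\dots,T$}
\State Receive a gradient estimate $p_t$
\State $m_t=\beta_1m_{t-1}+(1-\beta_1)p_t$, \quad $\tm_t=m_t/(1-\beta_1^t)$
\State $v_t=\beta_2v_{t-1}+(1-\beta_2)p_t^2$, \quad $\tv_t=v_t/(1-\beta_2^t)$
\State $r_t=\tm_t/(\sqrt{\tv_t}+\epsilon)$, \quad $c_t=p_t/(\sqrt{\tv_t}+\epsilon)$
\State $\td_t=\beta_1N_t(r_t)+(1-\beta_1)N_t(c_t)$
\State $x_{t+1}=x_t-\eta\td_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The corollaries concern the two classes of compressors used in \cite{clan}. As there, the inequalities hold for every realization. A randomized compressor uses fresh randomness at each call.

\begin{definition}
For $\omega\ge0$, we call $\mC$ an $\omega$-compressor if $\E[\mC(x)]=x$ and $\|\mC(x)-x\|^2\le\omega\|x\|^2$ for all $x$.
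\end{definition}

\begin{definition}[\cite{karimireddy}]
For $\delta\in(0,1]$, we call $\mC$ $\delta$-approximate if $\|\mC(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$.
\end{definition}

\subsubsection{Assumptions}

\begin{assumption}[Smoothness]\label{asm:smooth}
$\|\nabla F(x)-\nabla F(y)\|_1\le L\|x-y\|_\infty$ for all $x,y\in\R^d$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{asm:var}
Given the past, $g_{t,1},\dots,g_{t,n}$ are independent with mean $\nabla F(x_t)$, and coordinate $j$ of each has variance at most $\sigma_j^2/s$.
\end{assumption}

\begin{assumption}[Bounded gradients]\label{asm:grad}
$\|g_{t,i}\|_\infty\le G$ for all $t$ and $i$.
\end{assumption}

\begin{assumption}[Bounded rescaling factor]\label{asm:phi}
$0<\alpha_l\le\phi\le\alpha_u$.
\end{assumption}

\begin{assumption}[Finite initial gap]\label{asm:gap}
$D=\E[F(x_1)]-\inf F$ is finite.
\end{assumption}

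The proof in \cite{clan} uses the condition $|(\nabla F(x)-\nabla F(y))_j|\le L_j|(x-y)_j|$. Summing it over $j$ gives Assumption~\ref{asm:smooth} with $L=\sum_jL_j$, which is written $\|L\|_1$ there. That condition forces $F$ to be a sum of functions of one variable, whereas Assumption~\ref{asm:smooth} does not.\footnote{We read the hypotheses of \cite{clan} as its proof uses them. Its smoothness condition is printed with $|(x-y)_j|^2$; taken literally, this makes $\nabla F$ constant, and Assumption~\ref{asm:smooth} still holds. Its coordinate bounds $G$ and $V_1$ are printed without absolute values but are used as two-sided bounds. The expectation that defines $V_3$ is conditional on $x_t$.} The theorem uses Assumptions~\ref{asm:var} and~\ref{asm:grad} only through their consequence $\|\nabla F(x_t)\|\le\sqrt d\,G$.

\subsubsection{Main Results}

We state the bound for an arbitrary estimator first and then specialize it to the three ways of transmitting gradients. The proofs are in Appendix~\ref{app:proof}.

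\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:smooth}--\ref{asm:gap} hold. Suppose that for all $t\in[T]$,
\[
\|p_t\|_\infty\le V_1,\qquad
\E\|\nabla F(x_t)-p_t\|_1\le V_2,\qquad
\|\nabla F(x_t)-\E[p_t\mid x_t]\|\le V_3,
\]
where the first and last bounds hold almost surely. Put $V_1'=V_1+\epsilon$, and draw $o$ uniformly from $[T]$, independently of the iterates. Then Algorithm~\ref{alg:clan} satisfies
\begin{equation}\label{eq:main}
\E\|\nabla F(x_o)\|^2\le
\frac{\sqrt d\,V_1'}{\alpha_l(1-\beta_1)\sqrt{1-\beta_2}}
\left[\frac{D}{\eta T}
+\frac{\eta\alpha_u^2(1-\beta_1+2\beta_1^2)L}{2(1-\beta_1)}
+\alpha_uV_2\right]
+\sqrt d\,GV_3 .
\end{equation}
\end{theorem}

Theorem~1 of \cite{clan} is the inequality \eqref{eq:main} with the term $\alpha_uV_2$ multiplied by
\[
\frac{(1-\beta_1)^2+\beta_1}{1-\beta_1}=1+\frac{\beta_1^2}{1-\beta_1}>1 .
\]
It therefore follows from Theorem~\ref{thm:main} for all values of the parameters.\footnote{This also confirms the constant stated in \cite{clan}. Carrying out the last rearrangement of the proof there gives one more factor of $1/(1-\beta_1)$ in the $V_2$ term than the statement has.}

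In the corollaries, Assumptions~\ref{asm:smooth}--\ref{asm:gap} remain in force. The rates refer to $\eta=1/\sqrt T$ and $ns\ge T$, and $\mathcal O$ hides constants that depend only on $\alpha_l$, $\alpha_u$ and $\beta_1$.

\begin{corollary}\label{cor:full}
With full precision, one may take $V_1=G$, $V_2=\|\sigma\|_1/\sqrt{ns}$ and $V_3=0$. Hence
\[
\E\|\nabla F(x_o)\|^2=\mathcal O\left(\frac{\sqrt d\,V_1'}{\sqrt{1-\beta_2}}\cdot\frac{D+L+\|\sigma\|_1}{\sqrt T}\right).
\]
\end{corollary}

Unbiased compression enlarges $V_1$ and $V_2$ but leaves $V_3$ at zero.

\begin{corollary}\label{cor:unbiased}
With direct compression by an $\omega$-compressor, let $\xi=(2\sqrt\omega+\omega)\sqrt d\,G$. One may take $V_1=G+\xi$, $V_2=\|\sigma\|_1/\sqrt{ns}+\sqrt d\,\xi$ and $V_3=0$. If $\omega\le1/T$, then
\[
\E\|\nabla F(x_o)\|^2=\mathcal O\left(\frac{\sqrt d\,V_1'}{\sqrt{1-\beta_2}}\cdot\frac{D+L+\|\sigma\|_1+dG}{\sqrt T}\right).
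\]
\end{corollary}

With error feedback, the bias term appears as well.

\begin{corollary}\label{cor:ef}
With error feedback and a $\delta$-approximate compressor, let $\rho=\sqrt{1-\delta}/(1-\sqrt{1-\delta})$ and $\xi=4\rho(1+\rho)\sqrt d\,G$. One may take $V_1=G+\xi$, $V_2=\|\sigma\|_1/\sqrt{ns}+\sqrt d\,\xi$ and $V_3=\xi$. If $T\ge5$ and $\delta\ge1-(\sqrt T-1)^{-2}$, then
\[
\E\|\nabla F(x_o)\|^2=\mathcal O\left(\frac{\sqrt d\,V_1'}{\sqrt{1-\beta_2}}\cdot\frac{D+L+\|\sigma\|_1+dG}{\sqrt T}+\frac{dG^2}{\sqrt T}\right).
\]
\end{corollary}

These are the rates of \cite{clan}, and they carry the same restrictions: the batch size must grow with $T$, and the compression error must shrink with $T$. In Corollary~\ref{cor:ef}, our $V_3$ can exceed the value printed in \cite{clan}, by a factor of at most two. The derivation of that value bounds $\|g_{t,i}\|$ at one point by $G$, where the assumptions give only $\sqrt d\,G$. The rate is unaffected.

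\section{Conclusion}

We have given a short proof of the general error bound for CLAN, under weaker smoothness and with one smaller coefficient. Once an SGD step is removed from the update, the remainder matters only through its size and its alignment with two estimates of the gradient. Thus the nonlinearity of the method is handled by one deterministic inequality, before any expectation is taken.

\newpage
\appendix

\section{Proof}\label{app:proof}

\subsection{Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $h_t=\nabla F(x_t)$, $u_t=N_t(r_t)$, $w_t=N_t(c_t)$ and $\kappa=\alpha_l\sqrt{1-\beta_2}/(\sqrt d\,V_1')$. The vectors $u_t$, $w_t$ and $\td_t$ have $\ell_\infty$-norm at most $\alpha_u$.

\emph{Subtracting an SGD step.}
The vector $\tv_t$ is a convex combination of $p_1^2,\dots,p_t^2$ with weight at least $1-\beta_2$ on $p_t^2$. Hence $(1-\beta_2)(p_t)_j^2\le(\tv_t)_j\le V_1^2$, and
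\begin{equation}\label{eq:c}
|(p_t)_j|/V_1'\le|(c_t)_j|\le1/\sqrt{1-\beta_2}.
\end{equation}
Every block of $c_t$ thus has norm at most $\sqrt{d/(1-\beta_2)}$, so $|(w_t)_j|\ge\kappa|(p_t)_j|$. Since $w_t$ has the signs of $p_t$, the remainder $z_t=w_t-\kappa p_t$ satisfies $\ip{p_t}{z_t}\ge0$ and $\|z_t\|_\infty\le\alpha_u$. Since $u_t$ has the signs of $\tm_t$, we also have $\ip{\tm_t}{u_t}\ge0$. By H\"older's inequality,
\begin{align}
\ip{h_t}{\td_t}-(1-\beta_1)\kappa\ip{h_t}{p_t}
&=\beta_1\ip{h_t}{u_t}+(1-\beta_1)\ip{h_t}{z_t}\nonumber\\
&\ge\beta_1\ip{h_t-\tm_t}{u_t}+(1-\beta_1)\ip{h_t-p_t}{z_t}\nonumber\\
&\ge-\alpha_u\bigl(\beta_1\|h_t-\tm_t\|_1+(1-\beta_1)\|h_t-p_t\|_1\bigr).\label{eq:key}
\end{align}

\emph{Taking expectations.}
We have $\tm_t=\sum_{k=0}^{t-1}\pi_kp_{t-k}$ with $\pi_k=(1-\beta_1)\beta_1^k/(1-\beta_1^t)$. This is the geometric distribution conditioned on $k<t$, so its mean is at most $\beta_1/(1-\beta_1)$. Smoothness gives $\|h_t-h_{t-k}\|_1\le k\eta\alpha_uL$, and therefore
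\[
\E\|h_t-\tm_t\|_1\le\sum_{k=0}^{t-1}\pi_k\,(k\eta\alpha_uL+V_2)\le\frac{\beta_1\eta\alpha_uL}{1-\beta_1}+V_2 .
\]
Moreover, $\E\ip{h_t}{p_t}=\E\ip{h_t}{\E[p_t\mid x_t]}\ge\E\|h_t\|^2-\sqrt d\,GV_3$ by Cauchy--Schwarz. So \eqref{eq:key} yields
\begin{equation}\label{eq:exp}
(1-\beta_1)\kappa\bigl(\E\|h_t\|^2-\sqrt d\,GV_3\bigr)
\le\E\ip{h_t}{\td_t}+\alpha_uV_2+\frac{\beta_1^2\eta\alpha_u^2L}{1-\beta_1}.
\end{equation}

\emph{Telescoping.}
By smoothness,
\[
F(x_t)-F(x_{t+1})=\int_0^\eta\ip{\nabla F(x_t-\tau\td_t)}{\td_t}\,d\tau
\ge\eta\ip{h_t}{\td_t}-\frac{\eta^2\alpha_u^2L}{2}.
\]
Hence the average of $\E\ip{h_t}{\td_t}$ over $t\in[T]$ is at most $D/(\eta T)+\eta\alpha_u^2L/2$. Average \eqref{eq:exp} over $t$ and divide by $(1-\beta_1)\kappa$. Since $\frac12+\frac{\beta_1^2}{1-\beta_1}=\frac{1-\beta_1+2\beta_1^2}{2(1-\beta_1)}$, the result is \eqref{eq:main}.
\end{proof}

\subsection{Compression Error}

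\begin{proof}[Proof of Corollaries~\ref{cor:full}--\ref{cor:ef}]
Let $\theta=0$, $\sqrt\omega$ and $2\rho$ in the three cases, respectively. We claim that if all inputs of a node have norm at most $Y$, then each message it sends is within distance $\theta Y$ of the current input. This is immediate in the first two cases. For error feedback, $\|e_t\|\le\rho Y$ by induction, because
\[
\|e_{t+1}\|\le\sqrt{1-\delta}\,\|y_t+e_t\|\le\sqrt{1-\delta}\,(1+\rho)Y=\rho Y .
\]
The message equals $y_t+e_t-e_{t+1}$, which proves the claim.

Apply the claim to the workers with $Y=\sqrt d\,G$. The input of the server is then within $\theta\sqrt d\,G$ of $\bar g_t$, and its norm is at most $(1+\theta)\sqrt d\,G$. Applying the claim to the server gives
\[
\|p_t-\bar g_t\|\le\xi:=\theta(2+\theta)\sqrt d\,G .
\]
Assumption~\ref{asm:var} and Jensen's inequality give $\E\|\bar g_t-\nabla F(x_t)\|_1\le\|\sigma\|_1/\sqrt{ns}$. Also $\|\bar g_t\|_\infty\le G$ and $\E[\bar g_t\mid x_t]=\nabla F(x_t)$. By the triangle inequality, we may take
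\[
V_1=G+\xi,\qquad V_2=\frac{\|\sigma\|_1}{\sqrt{ns}}+\sqrt d\,\xi,\qquad V_3=\xi .
\]
For an $\omega$-compressor both stages preserve the conditional mean, so we may take $V_3=0$ instead.

Finally, $\omega\le1/T$ gives $\theta\le1/\sqrt T$, and the condition on $\delta$ gives $\theta\le2/(\sqrt T-2)$ for $T\ge5$. In both cases $\xi=\mathcal O(\sqrt d\,G/\sqrt T)$. Substituting into \eqref{eq:main} gives the three rates.
\end{proof}

\end{document}
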